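\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{exe}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\del}{\partial}
\newcommand{\xb}{\bar{x}}
\newcommand{\gap}{\mathrm{D}}
\newcommand{\LSC}{\mathrm{LSC}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{center}
{\large\sc A short proof of the Wijsman stability of slopes}
\medskip\\
Claude. Autonomous unpublished manuscript
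\end{center}

\medbreak\noindent
\textbf{Abstract.}
We give a short proof of Lassonde's theorem that the strong slope of a lower
semicontinuous function on a Banach space is stable under local Wijsman
convergence. The proof passes descent, rather than lower bounds, through the
limit, and uses only the definitions and Ekeland's principle. We then deduce
the associated subdifferential stability theorems and sum rules directly.

\medbreak\noindent
\textbf{Keywords:}
strong slope, Wijsman convergence, Ekeland's principle,
trustworthy subdifferential, fuzzy sum rule.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 49J53, 49J45.

\section{Introduction}

Lassonde \cite[Theorem 5.1]{Las18} proved that if $(f_n)_n$ is Wijsman
convergent to $f$ at $x$, then $(x,f(x))$ is a limit of points
$(x_n,f_n(x_n))$ at which the slopes of the $f_n$ are asymptotically no
larger than the slope of $f$ at $x$. This is the main theorem of
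\cite{Las18}, on which its subdifferential results rest. The only earlier
proof we know is the one given there, which goes back to Geoffroy and
Lassonde \cite{GL03}. It transfers \emph{lower bounds} from $f$ to the $f_n$.
To do so, it first characterizes Wijsman convergence by uniform infima on
balls. It then applies Ekeland's principle on a second, smaller ball, whose
radius is tuned to three successive enlargements of the slope.

Our proof (Section \ref{sec:slope}) transfers \emph{descent} from the $f_n$
to $f$. If the theorem failed, infinitely many $f_n$ would decrease near $x$
at some rate $\sigma$ exceeding the slope of $f$. Their epigraphs would then
approach the horizontal disc of radius $\ld$ lying at depth $\sigma\ld$ below
$(x,f(x))$. By the very definition of the convergence, the epigraph of $f$
would be at distance zero from this disc, so $f$ would decrease at rate
$\sigma$ too. No lower bound on $f$ or $f_n$ is ever needed. The uniform
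infimum, the characterization theorem and the nested balls all disappear.

Sections \ref{sec:sub} and \ref{sec:sum} give direct proofs of the
subdifferential stability theorems and of the sum rules
\cite[Theorems 6.2, 6.3 and 7.2]{Las18}. The statements are those of
\cite{Las18}, but no result of that paper is used. Apart from Ekeland's
principle, the only result we quote is the sum rule for continuous convex
functions, in Section \ref{sec:sub}.

\medbreak
{\it Notation.}
Throughout, $X$ is a real Banach space with dual $X^*$, and $\LSC(X)$ is the
set of lower semicontinuous (lsc) functions $X\to\R\cup\{\infty\}$. We write
$\dom f$ and $\epi f$ for the effective domain and the epigraph, $B_\ld(x)$
for the closed ball, and $t^+:=\max\{t,0\}$. All products carry the max norm.
The gap between two sets is $\gap(A,B):=\inf\{\|a-b\|: a\in A,\ b\in B\}$,
and $d(a,B):=\gap(\{a\},B)$. Sequences need only be defined for large $n$.

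\section{Local Wijsman convergence}

The following is \cite[Definition 1]{Las18}.

\begin{defn}\label{def}
Let $f_n,f\in\LSC(X)$. The sequence $(f_n)_n$ is \emph{Wijsman convergent to
$f$ at $x$} if, for some $\ld_x\in(0,\infty]$,
\begin{itemize}
\item[(W1)] there are $u_n\to x$ with $f_n(u_n)\to f(x)$;
\item[(W2)] for all $\ld\in[0,\ld_x)$ and $\alpha\in\R$ such that
$\gap(B_\ld(x)\times\{\alpha\},\epi f)>0$, there is $\delta>0$ with
$\liminf_n\gap(B_{\ld+\delta}(x)\times\{\alpha\},\epi f_n)>0$.
\end{itemize}
\end{defn}

Enlarging a set cannot increase a gap. So (W2) implies, for each disc
$C=B_\ld(x)\times\{\alpha\}$ with $\ld<\ld_x$,
\begin{equation}\label{hit}
\liminf_n\gap(C,\epi f_n)=0\quad\Longrightarrow\quad\gap(C,\epi f)=0 .
\end{equation}
The proof of the main theorem uses only (W1) and \eqref{hit}.

\begin{exe}
Classical Wijsman convergence, meaning that
$d(\cdot,\epi f_n)\to d(\cdot,\epi f)$ pointwise on $X\times\R$, implies
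(W1) and (W2) at each $x\in\dom f$. Indeed, for any function $g$,
\begin{equation}\label{gap}
\gap(B_\ld(x)\times\{\alpha\},\epi g)
=\inf_{y\in X}\max\{0,\ \|y-x\|-\ld,\ g(y)-\alpha\}.
\end{equation}
This quantity is $1$-Lipschitz in $\ld$ and equals
$(d((x,\alpha-\ld),\epi g)-\ld)^+$, which gives (W2). For (W1), take
$(u_n,t_n)\in\epi f_n$ tending to $(x,f(x))$, so that
$\limsup_n f_n(u_n)\le f(x)$. If $f_n(u_n)\le\alpha$ infinitely often, then
$d((x,\alpha),\epi f)=0$, that is, $f(x)\le\alpha$. Hence $f_n(u_n)\to f(x)$.
\end{exe}

\section{Stability of slopes}\label{sec:slope}

For $x\in\dom f$, the \emph{slope} of De Giorgi, Marino and Tosques
\cite{DMT80} is
$$
|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|}.
$$
We use Ekeland's principle \cite{Eke74}, \cite[Chapter 5]{AE84} in the
following form. \emph{If $h\in\LSC(X)$ is bounded below, $u\in\dom h$ and
$\sigma>0$, then some $v\in X$ satisfies $\sigma\|v-u\|\le h(u)-h(v)$ and
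minimizes $h+\sigma\|\cdot-v\|$.} In particular, $|\nabla h|(v)\le\sigma$.
Truncation turns this into an alternative that holds for every lsc function.

\begin{lem}\label{alt}
Let $g\in\LSC(X)$, $u\in\dom g$ and $\sigma,\ld>0$. There is $v\in B_\ld(u)$
satisfying one of the following:
\begin{itemize}
\item[\rm(a)] $g(v)\le g(u)-\sigma\ld$;
\item[\rm(b)] $|g(v)-g(u)|\le\sigma\ld$ and $|\nabla g|(v)\le\sigma$.
\end{itemize}
\end{lem}

\begin{proof}
Ekeland's principle for $h:=\max\{g,\,g(u)-\sigma\ld\}$ gives $v$ with
$|\nabla h|(v)\le\sigma$ and $\sigma\|v-u\|\le g(u)-h(v)\le\sigma\ld$.
If (a) fails, then $v$ lies in the open set $\{g>g(u)-\sigma\ld\}$, on which
$h=g$, so (b) holds.
\end{proof}

\begin{theorem}\label{main}
Let $f_n,f\in\LSC(X)$, with $(f_n)_n$ Wijsman convergent to $f$ at
$x\in\dom f$. Then there are $x_n\to x$ with $f_n(x_n)\to f(x)$ and
$$
\limsup_n|\nabla f_n|(x_n)\le|\nabla f|(x).
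$$
\end{theorem}

\begin{proof}
Take $(u_n)_n$ from (W1) and put $s:=|\nabla f|(x)$. If $s=\infty$, let
$x_n:=u_n$. Otherwise it suffices to show that
$$
e_n:=\inf_{v\in\dom f_n}
\max\bigl\{\|v-u_n\|,\ |f_n(v)-f_n(u_n)|,\ |\nabla f_n|(v)-s\bigr\}
$$
tends to $0$, for then any $x_n$ attaining the infimum within $1/n$ will do.

Suppose that $e_n>\eps>0$ for infinitely many $n$. Put $\sigma:=s+\eps$ and
let $0<\ld<\min\{\ld_x,\eps,\eps/\sigma\}$. For these $n$, apply Lemma
\ref{alt} to $f_n$ at $u_n$. Case (b) would give $e_n\le\eps$, so (a) holds:
$$
\epi f_n\quad\text{meets}\quad B_\ld(u_n)\times\{f_n(u_n)-\sigma\ld\}.
$$
By (W1), these discs are translates of $C:=B_\ld(x)\times\{f(x)-\sigma\ld\}$
by vectors tending to $0$. Hence $\gap(C,\epi f)=0$ by \eqref{hit}. In
particular, some $y_\ld$ satisfies
$$
\|y_\ld-x\|\le\ld+\ld^2,\qquad f(x)-f(y_\ld)\ge\sigma\ld-\ld^2>0 .
$$
Dividing and letting $\ld\downarrow0$ gives $s\ge\sigma$, a contradiction.
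\end{proof}

Lemma \ref{alt} is not new. It is a form of the basic lemma on error bounds
of Az\'e, Corvellec and Lucchetti \cite{ACL02} and Ioffe \cite{Iof00}, and
truncation is a usual way of proving such results; see
\cite[Proposition 3.1]{CK20}. The simplification comes from noticing that
case (a) is exactly the information that Definition \ref{def} carries to the
limit. For the convergence of slopes of convex functions, see
\cite{DST23,PTZ25}.

Like the proof in \cite{GL03,Las18}, ours applies Ekeland's principle once.
Some use of completeness is unavoidable:

\begin{exe}
Let $Y$ be an incomplete normed space and let $a\notin Y$ belong to its
completion. The functions $f_n:=\|\cdot-a/n\|$ converge to $f:=\|\cdot\|$
uniformly on $Y$, hence in the Wijsman sense, and $|\nabla f|(0)=0$. By
convexity, $|\nabla f_n|(y)\ge(f_n(y)-f_n(b))/\|y-b\|$ for distinct
$y,b\in Y$. Letting $b\to a/n$ gives $|\nabla f_n|\ge1$ on all of $Y$.
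\end{exe}

\section{Stability of trustworthy subdifferentials}\label{sec:sub}

A \emph{subdifferential} assigns a set $\del f(x)\subset X^*$ to each Banach
space $X$, $f\in\LSC(X)$ and $x\in X$. We need two of the three axioms of
\cite{Las18}, the first one only for continuous convex functions:
\begin{itemize}
\item[(A1)] on continuous convex functions, $\del$ is the subdifferential of
convex analysis;
\item[(A2)] $\del F(x,y)\subset\del f(x)\times\del g(y)$ whenever
$F(x,y)=f(x)+g(y)$.
\end{itemize}
It is \emph{trustworthy} on $X$ \cite{Iof12} if it obeys the following rule.
\begin{itemize}
\item[(R1)] Let $f\in\LSC(X)$, let $\varphi$ be convex Lipschitz, and let
$z\in\dom f$ be a local minimizer of $f+\varphi$. Then there are
$x_j^*\in\del f(x_j)$ and $y_j^*\in\del\varphi(y_j)$ with $x_j,y_j\to z$,
$f(x_j)\to f(z)$ and $\|x_j^*+y_j^*\|\to0$.
\end{itemize}
Theorems 6.2 and 6.3 of \cite{Las18} assume a slope control property, called
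(P2) there. It contains (R1) as the case of a local minimizer, so the next
two statements cover those theorems.

\begin{theorem}\label{sub}
Assume {\rm(R1)} on $X$. Let $f_n,f\in\LSC(X)$, let $\varphi_n$ be convex
Lipschitz, and suppose that $(f_n+\varphi_n)_n$ is Wijsman convergent to $f$
at $z\in\dom f$. Then there are $x_n^*\in\del f_n(x_n)$ and
$y_n^*\in\del\varphi_n(y_n)$ such that
\begin{equation}\label{conv}
x_n,y_n\to z,\quad f_n(x_n)+\varphi_n(y_n)\to f(z),\quad
(f_n+\varphi_n)(x_n)\to f(z),
\end{equation}
and $\limsup_n\|x_n^*+y_n^*\|\le|\nabla f|(z)$.
\end{theorem}

\begin{proof}
Let $(z_n)_n$ be the sequence given by Theorem \ref{main} for
$g_n:=f_n+\varphi_n$. We may assume that $\sigma_n:=|\nabla g_n|(z_n)+1/n$ is
finite. This is automatic for large $n$ if $|\nabla f|(z)<\infty$. Otherwise,
choose $\ld\in(0,1/n]$ with $g_n>g_n(z_n)-1/n$ on $B_\ld(z_n)$, and replace
$z_n$ by the point given by Lemma \ref{alt} with $\sigma=1/(n\ld)$, which
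must satisfy (b).

By the definition of the slope, $z_n$ is a local minimizer of $f_n+\psi_n$,
where $\psi_n:=\varphi_n+\sigma_n\|\cdot-z_n\|$. By (R1) and the continuity
of $\varphi_n$, there are $x_n^*\in\del f_n(x_n)$ and
$w_n^*\in\del\psi_n(y_n)$, with $x_n,y_n\in B_{1/n}(z_n)$, such that each of
$$
\|x_n^*+w_n^*\|,\ \ |f_n(x_n)-f_n(z_n)|,\ \
|\varphi_n(x_n)-\varphi_n(z_n)|,\ \ |\varphi_n(y_n)-\varphi_n(z_n)|
$$
is at most $1/n$. This gives \eqref{conv}. The subdifferential of a sum of
two continuous convex functions is the sum of their subdifferentials
(Moreau--Rockafellar). So $w_n^*$ lies within $\sigma_n$ of some
$y_n^*\in\del\varphi_n(y_n)$, and $\|x_n^*+y_n^*\|\le\sigma_n+1/n$.
\end{proof}

\emph{Slice convergence} at $x$ \cite[Definition 2]{Las18} is defined by (W1)
and by (W2) with the two horizontal discs replaced by the graphs, over
$B_\ld(x)$ and $B_{\ld+\delta}(x)$, of an arbitrary continuous affine
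function. The \emph{Fr\'echet subdifferential} at $z\in\dom f$ is
$\del_Ff(z):=\{z^*\in X^*:|\nabla(f-z^*)|(z)=0\}$.

\begin{cor}
In Theorem \ref{sub}, suppose that $(f_n+\varphi_n)_n$ is slice convergent to
$f$ at $z$, and let $z^*\in\del_Ff(z)$. Then there are
$x_n^*\in\del f_n(x_n)$ and $y_n^*\in\del\varphi_n(y_n)$ satisfying
\eqref{conv} and $\|x_n^*+y_n^*-z^*\|\to0$.
\end{cor}

\begin{proof}
The shear $(y,t)\mapsto(y,t-\langle z^*,y\rangle)$ changes gaps by a factor
of at most $1+\|z^*\|$ in either direction. It maps $\epi g$ onto
$\epi(g-z^*)$ for every $g$, and the graph of $z^*+\alpha$ over a ball $B$
onto $B\times\{\alpha\}$. Hence $(f_n+(\varphi_n-z^*))_n$ is Wijsman
convergent to $f-z^*$ at $z$. Apply Theorem \ref{sub}, noting that
$\del(\varphi_n-z^*)=\del\varphi_n-z^*$ by (A1).
\end{proof}

Earlier results of this kind appear in \cite{GL00,GL03}. In \cite{Las18}, the
passage from (R1) to slope estimates goes through approximate minimizers and
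a second application of Ekeland's principle. At a point of finite slope this
detour is unnecessary, since adding a multiple of the distance to that point
already makes it an exact local minimizer.

\section{Sum rules for decouplable families}\label{sec:sum}

Let $f_1,\dots,f_k\in\LSC(X)$, $f:=\sum f_i$ and $\xb\in\dom f$. For
$\bx=(x_1,\dots,x_k)\in X^k$, put
$$
F(\bx):=\sum f_i(x_i),\qquad
p(\bx):=\diam\{x_1,\dots,x_k\}=\max_{i,j}\|x_i-x_j\|,
$$
and let $\bz:=(\xb,\dots,\xb)$. The function $p$ is a $2$-Lipschitz seminorm
whose kernel is the diagonal $\Delta$ of $X^k$. Following \cite{Jul03,Las18},
the family is \emph{decouplable} at $\xb$ if there is $\ld_0>0$ such that,
for all $\ld\in[0,\ld_0)$,
\begin{equation}\label{dec}
\sup_{\eta>0}\ \inf_{B_{\ld+\eta}(\xb)}f\ \le\
\sup_{\eta>0}\ \inf\{F(\bx):\bx\in B_\ld(\bz),\ p(\bx)\le\eta\}.
\end{equation}
It is \emph{$X^*$-decouplable} at $\xb$ if adjoining any $x^*\in X^*$ yields
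a family that is decouplable at $\xb$.

\begin{theorem}
Assume {\rm(R1)} on every member of a class of Banach spaces closed under
Cartesian products, and let $X$ belong to this class.
\begin{itemize}
\item[\rm(a)] If $\{f_1,\dots,f_k\}$ is decouplable at $\xb$ and
$s:=|\nabla f|(\xb)<\infty$, then there are $x_{i,n}^*\in\del f_i(x_{i,n})$
with $\limsup_n\|\sum_ix_{i,n}^*\|\le s$ and, for each $i$,
\begin{equation}\label{fuzzy}
\begin{gathered}
x_{i,n}\to\xb,\qquad f_i(x_{i,n})\to f_i(\xb),\\
\diam\{x_{1,n},\dots,x_{k,n}\}\,\|x_{i,n}^*\|\to0 .
\end{gathered}
\end{equation}
\item[\rm(b)] If $\{f_1,\dots,f_k\}$ is $X^*$-decouplable at $\xb$ and
$\xb^*\in\del_Ff(\xb)$, then there are $x_{i,n}^*\in\del f_i(x_{i,n})$
satisfying \eqref{fuzzy} and $\|\sum_ix_{i,n}^*-\xb^*\|\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $F_\Delta$ equal $F$ on $\Delta$ and $\infty$ elsewhere, so that
$|\nabla F_\Delta|(\bz)=s$. We first check that $(F+np)_n$ is Wijsman
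convergent to $F_\Delta$ at $\bz$. The constant sequence $\bz$ gives (W1).
By lower semicontinuity, we may shrink $\ld_0$ so that $F$ is bounded below
on $B_{\ld_0}(\bz)$. For (W2), suppose that
$$
\gap(B_\ld(\bz)\times\{\alpha\},\epi F_\Delta)>2\delta>0,
\qquad \ld+\delta<\ld_0 .
$$
By \eqref{gap}, $f>\alpha+2\delta$ on $B_{\ld+2\delta}(\xb)$. So \eqref{dec},
at radius $\ld+\delta$, gives $\eta>0$ with $F>\alpha+\delta$ on
$B_{\ld+\delta}(\bz)\cap\{p\le\eta\}$. On the rest of this ball, $F$ is
bounded below and $np>n\eta$. Thus, for large $n$, $F+np>\alpha+\delta$ on
the whole ball. By \eqref{gap}, the gap between
$B_{\ld+\delta/2}(\bz)\times\{\alpha\}$ and $\epi(F+np)$ is then at least
$\delta/2$, which proves (W2).

Theorem \ref{sub} now provides $\bx_n^*\in\del F(\bx_n)$ and
$\by_n^*\in\del(np)(\by_n)$ with
$$
\bx_n\to\bz,\qquad F(\bx_n)+np(\bx_n)\to F(\bz),\qquad
\limsup_n\|\bx_n^*+\by_n^*\|\le s .
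$$
By (A2), the components satisfy $x_{i,n}^*\in\del f_i(x_{i,n})$. The $k+1$
sequences $f_i(x_{i,n})-f_i(\xb)$ and $np(\bx_n)$ have nonnegative lower
limits, and their sum tends to $0$. Hence each of them tends to $0$.

By (A1), $\by_n^*$ vanishes on $\Delta$ and $\|\by_n^*\|\le2n$. The first
fact gives $\|\sum_ix_{i,n}^*\|\le\|\bx_n^*+\by_n^*\|$. The second gives, for
large $n$,
$$
p(\bx_n)\|x_{i,n}^*\|\le(2n+s+1)\,p(\bx_n)\to0 .
$$

(b) Apply (a) to $\{f_1,\dots,f_k,-\xb^*\}$. The sum of this family has slope
$0$ at $\xb$, and by (A1) the only subgradient of its last member is
$-\xb^*$. Dropping the last point does not increase the diameter.
\end{proof}

Parts (a) and (b) are the rules (R2) and (R3) of \cite{Las18}, which are due
to Jules \cite{Jul03}. Penalizing the diagonal is classical (see
\cite{Las01,BZ05}), and the idea of treating this penalization as a Wijsman
perturbation is Lassonde's \cite{Las18}. The diameter estimate requires the
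penalty to tend to $0$ at $\bx_n$, and not merely at $\by_n$. This is why the
last limit in \eqref{conv} has been added to the statement of Theorem
\ref{sub}.

{\small
\begin{thebibliography}{99}

\bibitem{AE84} J.-P. Aubin and I. Ekeland,
\emph{Applied Nonlinear Analysis}, Wiley, New York, 1984.

\bibitem{ACL02} D. Az\'e, J.-N. Corvellec and R. E. Lucchetti,
Variational pairs and applications to stability in nonsmooth analysis,
\emph{Nonlinear Anal.} 49 (2002), 643--670.

\bibitem{BZ05} J. M. Borwein and Q. J. Zhu,
\emph{Techniques of Variational Analysis}, Springer, New York, 2005.

\bibitem{CK20} N. D. Cuong and A. Y. Kruger,
Error bounds revisited, arXiv:2012.03941.

\bibitem{DST23} A. Daniilidis, D. Salas and S. Tapia-Garc\'ia,
A slope generalization of Attouch theorem, arXiv:2311.10849.

\bibitem{DMT80} E. De Giorgi, A. Marino and M. Tosques,
Problemi di evoluzione in spazi metrici e curve di massima pendenza,
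\emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} 68 (1980),
180--187.

\bibitem{Eke74} I. Ekeland, On the variational principle,
\emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{GL00} M. Geoffroy and M. Lassonde,
On a convergence of lower semicontinuous functions linked with the graph
convergence of their subdifferentials, in \emph{Constructive, Experimental,
and Nonlinear Analysis (Limoges, 1999)}, Amer. Math. Soc., 2000, 93--109.

\bibitem{GL03} M. Geoffroy and M. Lassonde,
Stability of slopes and subdifferentials,
\emph{Set-Valued Anal.} 11 (2003), 257--271.

\bibitem{Iof00} A. D. Ioffe, Metric regularity and subdifferential calculus,
\emph{Russian Math. Surveys} 55 (2000), 501--558.

\bibitem{Iof12} A. D. Ioffe, On the theory of subdifferentials,
\emph{Adv. Nonlinear Anal.} 1 (2012), 47--120.

\bibitem{Jul03} F. Jules, Sur la somme de sous-diff\'erentiels de fonctions
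semi-continues inf\'erieurement, \emph{Dissertationes Math.} 423 (2003).

\bibitem{Las01} M. Lassonde,
First-order rules for nonsmooth constrained optimization,
\emph{Nonlinear Anal.} 44 (2001), 1031--1056.

\bibitem{Las18} M. Lassonde,
Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

\bibitem{PTZ25} P. P\'erez-Aros, L. Thibault and D. Zagrodny,
Convergence of slopes in Asplund spaces,
\emph{J. Convex Anal.} 32 (2025), 661--680.

\end{thebibliography}
}
\end{document}
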